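\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\gi}{gi}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\title{Smooth Convex Optimization in Metric Spaces is Hilbertian: Fr\'echet Functions and a Metric Kwapie\'n Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explicit descent methods in geodesic spaces are analyzed for objectives that are strongly convex and have a Lipschitz gradient along geodesics. We show that these assumptions force the space to be Hilbertian. A CAT(0) space whose Fr\'echet functions have $L$-Lipschitz gradient embeds into a Hilbert space with distortion at most $14^{L-1}$, and the logarithm at any point is such an embedding. No completeness, compactness, finite dimension, lower curvature bound or extension of geodesics is assumed. A complete $2$-uniformly convex space with smooth Fr\'echet functions is a Lipschitz Hilbert manifold on every open set where geodesics extend. For arbitrary objectives, and with no curvature assumption, such an open set in a complete separable space is a finite- or infinite-dimensional Hilbert manifold as soon as each of its points solves a problem of bounded condition number.
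\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 53C23, 46B85, 90C48. Secondary 49K27, 51F30, 57N20.}

\section{Introduction}
Let $(G,d)$ be a uniquely geodesic metric space, and consider the problem
\begin{equation}\label{e:problem}
\mathop{\mathrm{minimize}}_{x\in G}\ f(x).
\end{equation}
Luke, Pinta and Yan \cite{LPY} develop explicit descent methods for \eqref{e:problem} in uniformly convex spaces. They obtain linear convergence when, for instance, $f$ is strongly convex and has a Lipschitz gradient along geodesics. Their model objective is the Fr\'echet function, a sum of powers of distances. They also notice that smoothness interacts with the geometry: on a tripod every smooth function is critical at the branch point. The general study of this class of functions is left open in \cite[Section 5.2]{LPY}. Here we ask which spaces can support such a theory.

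For Banach spaces the answer is classical. If the squared norm is strongly convex and has a Lipschitz gradient, then the space has type and cotype $2$ \cite{FP}, so it is isomorphic to a Hilbert space by Kwapie\'n's theorem \cite{Kwa}. Any function with these two properties will do in place of the squared norm; see \cite{FWZ,BW}. A nonlinear characterization of the same Banach spaces is given in \cite{DLP}.

For metric spaces, uniform convexity and smoothness of the distance were studied by Ohta \cite{Oht07,Oht09}. The closest structure theorems are local and concern locally compact spaces. Such a space with extendable geodesics is a manifold if it has two-sided curvature bounds \cite{BN}, or an upper curvature bound and no branching \cite{Ber,LN}. See also \cite{KKK}, and \cite{FG} for Busemann G-spaces. Global embeddings into linear spaces are known when {\em affine} functions separate points \cite{LS,HL}. Convexity alone gives no embedding, since even trees may fail to embed bi-Lipschitzly into Hilbert space \cite{Bou}.

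Our main result, Theorem \ref{t:main}, is a global and dimension-free analogue of the Banach space theorem for all CAT(0) spaces. Theorem \ref{t:local} is a local counterpart in $2$-uniformly convex spaces. Theorems \ref{t:general} and \ref{t:global} treat arbitrary objectives.

\subsection{Uniformly convex spaces and smooth functions}
We write $\gamma_{[x,y]}:[0,1]\to G$ for the geodesic from $x$ to $y$, and
$$
m_t(x,y):=\gamma_{[x,y]}(t)=(1-t)x\oplus ty,\qquad A_y(x)=A(x,y):=\tfrac12 d(x,y)^2 .
$$
Closed balls are denoted $B_r(x)$. For a continuous $f:G\to\bbR$, the notation $\mu\le f''\le L$ means that for every geodesic $\gamma:[0,1]\to G$, of length $\ell$, the function $f\circ\gamma$ is $C^{1,1}$ and $\mu\ell^2\le(f\circ\gamma)''\le L\ell^2$ almost everywhere. The {\em uniform Lipschitz gradient along geodesics} of \cite{LPY} is the condition $-L\le f''\le L$. In \cite{LPY} it is imposed on a convex subset, and we simply take that subset as our space $G$.

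\begin{definition}[smoothness and conditioning]
The space $G$ has {\em $L$-smooth Fr\'echet functions} if $-L\le A_y''\le L$ for all $y\in G$. A function $f$ is {\em $Q$-conditioned} if $\mu\le f''\le Q\mu$ for some $\mu>0$.
\end{definition}

The first condition passes to all Fr\'echet functions $\sum_j\lambda_jA_{y_j}$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. When it holds, $G$ is $2$-uniformly convex with constant $c=2\mu$ exactly when $A_y''\ge\mu$ for all $y$. The case $\mu=1$ is that of CAT(0) spaces, which we do not assume to be complete.

The {\em geodesic interior} $\gi(G)$ is the set of points $x$ such that every geodesic ending at $x$ can be prolonged, as a geodesic, beyond $x$. If $G$ is complete and $B_R(x)\subset\gi(G)$, then by Zorn's lemma a geodesic ending at $y\in B_R(x)$ can be prolonged by the length $R-d(x,y)$.

Put $df(x)[y]:=(f\circ\gamma_{[x,y]})'(0)$. If $\mu\le f''\le L$, then
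\begin{equation}\label{e:taylor}
f(y)=f(x)+df(x)[y]+\Lambda A(x,y)\qquad\text{for some }\Lambda\in[\mu,L].
\end{equation}
At a minimizer $x$ we have $df(x)\ge0$, with equality if $x\in\gi(G)$. A map has {\em distortion} at most $D$ if the product of its Lipschitz constant and that of its inverse is at most $D$.

\subsection{Overview and main results}
The tangent cone and the logarithm of a CAT(0) space are recalled in Section \ref{s:cone}.

\begin{theorem}[Hilbert embedding]\label{t:main}
Let $G$ be a CAT(0) space with $L$-smooth Fr\'echet functions, $L\ge1$. For every $x\in G$ the tangent cone at $x$ is a convex cone in a Hilbert space, and
$$
14^{1-L}\,d(p,q)\le|\log_xp-\log_xq|\le d(p,q)\qquad\text{for all }p,q\in G.
$$
\end{theorem}

The bound is exact for $L=1$, and its exponential growth cannot be avoided (Example \ref{x:hyp}). On a smooth manifold it follows from an estimate for Jacobi fields. In our setting there are no Hessians or Jacobi fields. Moreover, geodesics need not extend, so new tangent directions could a priori appear as one moves along a geodesic. Proposition \ref{p:growth} deals with this.

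\begin{corollary}[positive upper curvature bounds]\label{c:cat1}
A CAT(1) space of diameter $D<\pi/2$ with $L$-smooth Fr\'echet functions embeds into a Hilbert space with distortion at most $2\cdot14^{L/\cos D}$.
\end{corollary}

\begin{theorem}[Hilbert charts in uniformly convex spaces]\label{t:local}
Let $G$ be complete, let $0<\mu\le A_y''\le L$ for all $y\in G$, and put $Q:=L/\mu$. Suppose that $B_R(x)\subset\gi(G)$, and let $\rho:=R/(2Q)$. Then there is a bijection of distortion at most $8Q^3$ from $B_\rho(x)$ onto a closed convex symmetric neighborhood of $0$ in a Hilbert space, taking $x$ to $0$.
\end{theorem}

The last two results assume nothing about the convexity or smoothness of the distance.

\begin{theorem}[well-conditioned problems force a manifold]\label{t:general}
Let $G$ be complete, separable and uniquely geodesic, let $\Omega\subset\gi(G)$ be open, and let $Q\ge1$. Suppose that every point of $\Omega$ minimizes a $Q$-conditioned function. Then each $x\in\Omega$ has an open neighborhood $N$ for which one of the following holds:
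\begin{enumerate}[(i)]
\item $N$ is bi-Lipschitz to an open subset of some $\bbR^n$, by a chart in which the functions with locally Lipschitz gradient along geodesics are exactly the $C^{1,1}_{\rm loc}$ functions;
\item $N$ is homeomorphic to an open subset of $\ell^2$.
\end{enumerate}
\end{theorem}

\begin{theorem}[global rigidity]\label{t:global}
Let $G$ be complete and uniquely geodesic with $\gi(G)=G$, and let $Q\ge1$. The following are equivalent:
\begin{enumerate}[(i)]
\item $G$ lies within bounded distance of the set of minimizers of $Q$-conditioned functions;
\item $G$ is isometric to a Banach space that is isomorphic to a Hilbert space with distortion at most $\sqrt Q$.
\end{enumerate}
\end{theorem}

Two questions are not settled here. We do not know whether a global embedding as in Theorem \ref{t:main} exists for all $2$-uniformly convex spaces with smooth Fr\'echet functions. Nor do we know whether the chart in Theorem \ref{t:general}(ii) can be taken bi-Lipschitz.

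\section{Smooth Fr\'echet functions in nonpositive curvature}
In this section $G$ satisfies the assumptions of Theorem \ref{t:main}, so that $1\le A_y''\le L$.

\subsection{Tangent cones and basic properties}\label{s:cone}
We use the following standard facts \cite[Chapters II.2 and II.3]{BH}. The distance between two geodesics is a convex function of their common parameter. The tangent cone $T_z$, which is the completed Euclidean cone over the space of directions at $z$, is CAT(0). The point $\log_za\in T_z$ has norm $d(z,a)$ and the direction of $\gamma_{[z,a]}$, and
\begin{equation}\label{e:log}
d(\log_za,\log_zb)=\lim_{r\searrow0}\frac{d(m_r(z,a),m_r(z,b))}{r}\le d(a,b).
\end{equation}
Put $\langle v,v'\rangle:=\frac12(|v|^2+|v'|^2-d(v,v')^2)$. The first variation formula says that $dA_y(z)[a]=-\langle\log_zy,\log_za\rangle$. Hence \eqref{e:taylor} reads
\begin{equation}\label{e:taylorA}
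A_y(a)=A_y(z)-\langle\log_zy,\log_za\rangle+\Lambda A(z,a),\qquad\Lambda\in[1,L].
\end{equation}
Replacing $a$ by $m_r(z,a)$ and letting $r\to0$ exhibits $\langle\log_zy,\log_za\rangle$ as a locally uniform limit of continuous functions of $(z,y,a)$. It is therefore continuous. In particular $(s,t)\mapsto A(\alpha(s),\beta(t))$ is $C^1$ for any two geodesics $\alpha,\beta$.

\begin{lemma}[flat tangent cones]\label{l:flat}
$T_z$ embeds as a convex cone in a Hilbert space, with $\langle\cdot,\cdot\rangle$ as the inner product.
\end{lemma}
\begin{proof}
Let $v=\log_za$ and $v'=\log_zb$, and let $c_r$ be the midpoint of $m_r(z,a)$ and $m_r(z,b)$. By \eqref{e:log}, $r^{-1}\log_zc_r$ is within $\frac12d(v,v')+o(1)$ of both $v$ and $v'$. Since $T_z$ is CAT(0), it converges to their midpoint $m$. The value $A_y(c_r)$ differs by $O(r^2)$ from the average of $A_y$ at $m_r(z,a)$ and $m_r(z,b)$. So \eqref{e:taylorA} gives
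$$
\langle\xi,2m\rangle=\langle\xi,v\rangle+\langle\xi,v'\rangle
$$
for $\xi=\log_zy$. By homogeneity and density this holds for all $\xi,v,v'\in T_z$.

Given $v_i\in T_z$ and real numbers $c_i=c_i^+-c_i^-$, there are therefore $v_\pm\in T_z$ with $\langle\cdot,v_\pm\rangle=\sum_ic_i^\pm\langle\cdot,v_i\rangle$. Then $\sum_{i,j}c_ic_j\langle v_i,v_j\rangle=d(v_+,v_-)^2\ge0$. Thus the kernel is positive semidefinite and defines an embedding into a Hilbert space. The embedding is isometric and commutes with dilations, so its image is a convex cone.
\end{proof}

Fix $x,p,q\in G$ and a closed ball $U$ containing them. It is convex, and all points considered below lie in it. Constants in $O(\cdot)$ depend only on $L$ and the diameter of $U$. Define
$$
u(z):=\log_zq-\log_zp,\qquad w(z):=\tfrac12|u(z)|^2,\qquad\psi:=A_p-A_q .
$$
The goal is a lower bound for $w(x)$. By \eqref{e:taylorA}, $u$ is the gradient of $\psi$:
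\begin{equation}\label{e:psi}
|\psi(a)-\psi(z)-\langle u(z),\log_za\rangle|\le(L-1)A(z,a).
\end{equation}
The steepest descent flow of $A_y$ is the semigroup $F^y_\tau z:=m_{1-e^{-\tau}}(z,y)$. Its velocity at $z$ is $\log_zy$.

\begin{lemma}[evolution along descent flows]\label{l:evol}\
\begin{enumerate}[(a)]
\item Along $F^p$ one has $\frac{d}{d\tau}\psi=-\psi-w$, and along $F^q$ one has $\frac{d}{d\tau}\psi=-\psi+w$.
\item Let $\alpha,\beta$ be trajectories of $F^y$ and $F^{y'}$, and let $\delta=d(\alpha,\beta)$. Then
$$
(\tfrac12\delta^2)'=(A_y-A_{y'})(\beta)-(A_y-A_{y'})(\alpha)-\Lambda\delta^2,\qquad\Lambda=\Lambda(\tau)\in[1,L].
$$
\item The function $w$ is nondecreasing along $F^p$ and along $F^q$.
\end{enumerate}
\end{lemma}
\begin{proof}
The derivatives in (a) are $\langle u,\log p\rangle$ and $\langle u,\log q\rangle$, and $w=A_p+A_q-\langle\log p,\log q\rangle$. For (b), apply \eqref{e:taylorA} to both terms of
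$$
(\tfrac12\delta^2)'=-\langle\log_\alpha y,\log_\alpha\beta\rangle-\langle\log_\beta y',\log_\beta\alpha\rangle .
$$
For (c), put $\phi(t)=A_q(m_t(z,p))$ and $\ell=d(z,p)$. Then $w(m_t(z,p))=\phi+\frac12(1-t)^2\ell^2+(1-t)\phi'$. This Lipschitz function has derivative $(1-t)(\phi''-\ell^2)\ge0$. The other flow is symmetric.
\end{proof}

\begin{lemma}\label{l:lip}
The function $w$ is Lipschitz on $U$.
\end{lemma}
\begin{proof}
Put $f=\frac12(A_p+A_q)$ and $v(z)=\frac12(\log_zp+\log_zq)$. Since $w=4f-2|v|^2$, it suffices to treat $|v|^2$.

Let $z,z',z''$ be consecutive points of a geodesic in $U$ with spacing $h\le1$. Let $c$ be the midpoint of $m_h(z,p)$ and $m_h(z,q)$. These two points are at distance at least $h|u(z)|$ by \eqref{e:log}, so the CAT(0) inequality gives $d(z,c)\le h|v(z)|$. Convexity and \eqref{e:taylorA} give $f(c)\le f(z)-h|v(z)|^2+O(h^2)$.

Let $c'$ be the midpoint of $c$ and $z''$. Then $d(z',c')\le\frac h2|v(z)|$. Since $f(z'')=2f(z')-f(z)+O(h^2)$, we obtain
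$$
f(z')-\tfrac h2|v(z')|\,|v(z)|\le f(c')\le f(z')-\tfrac h2|v(z)|^2+O(h^2).
$$
Hence $|v(z)|^2\le|v(z')|^2+O(h)$. Sum this over a subdivision of the geodesic, let $h\to0$, and use the continuity of $|v|^2$ at the endpoint. Reversing the geodesic gives the opposite inequality.
\end{proof}

\subsection{Thin triangles}
Put
$$
\eta(\tau):=F^p_\tau x,\qquad W(\tau):=w(\eta(\tau)),\qquad b_r(\tau):=F^q_r\,\eta(\tau-r)\quad(0<r<\tau).
$$
The point $b_r(\tau)$ plays the role of $\eta(\tau)+ru$. The next lemma bounds from below the derivative of $w$ in this direction. It will be essential that the coefficient $\frac23$ is less than $1$.

\begin{lemma}[transversal derivative]\label{l:thin}
We have
\begin{equation}\label{e:b}
\begin{aligned}
\psi(b_r(\tau))-\psi(\eta(\tau))&=2W(\tau)r+O(r^2),\\
d(b_r(\tau),\eta(\tau))^2&=2W(\tau)r^2+O(r^3).
\end{aligned}
\end{equation}
At every $\tau>0$ where $W$ is differentiable,
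\begin{equation}\label{e:trans}
\liminf_{r\searrow0}\frac{w(b_r(\tau))-W(\tau)}{r}\ge-\tfrac23W'(\tau)-(L-1)W(\tau).
\end{equation}
\end{lemma}
\begin{proof}
For $z\in U$ put $\alpha_r=F^p_rz$, $\beta_r=F^q_rz$, $w_0=w(z)$ and $\lambda=1-e^{-r}$. Let
$$
D(r)=\psi(\beta_r)-\psi(\alpha_r),\quad\delta(r)=d(\alpha_r,\beta_r),\quad\Delta(r)=w(\alpha_r)+w(\beta_r)-2w_0 .
$$
Then $\Delta=O(r)$ by Lemma \ref{l:lip}. Lemma \ref{l:evol} gives
\begin{equation}\label{e:system}
D'=-D+2w_0+\Delta,\qquad(\tfrac12\delta^2)'=D-\Lambda\delta^2,\qquad D(0)=\delta(0)=0 .
\end{equation}
Consequently
$$
D=2w_0\lambda+\int_0^r\Delta(\rho)\,d\rho+O(r^3),\qquad\delta^2=2w_0r^2+O(r^3).
$$
Taking $z=\eta(\tau-r)$ proves \eqref{e:b}. Integrating again, with $\Lambda\ge1$ and $\lambda^2=r^2-r^3+O(r^4)$, we get
$$
\tfrac12\delta^2\le w_0\lambda^2+\int_0^r(r-\rho)\Delta(\rho)\,d\rho+O(r^4).
$$
On the other hand, \eqref{e:psi} at $\beta_r$ and Young's inequality give
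$$
D\le|u(\beta_r)|\delta+\tfrac{L-1}2\delta^2\le\lambda w(\beta_r)+\frac{\delta^2}{2\lambda}+(L-1)w_0r^2+O(r^3).
$$
Insert the expansion of $D$ and the bound for $\delta^2$, and divide by $r^2$:
$$
\frac{w(\beta_r)-w_0}{r}\ge\frac1{r^3}\int_0^r\rho\,\Delta(\rho)\,d\rho-(L-1)w_0-O(r).
$$
Now take $z=\eta(\tau-r)$. By Lemma \ref{l:evol}(c),
$$
\Delta(\rho)\ge W(\tau-r+\rho)-W(\tau-r)=W'(\tau)\rho+o(r),
$$
so the integral term is at least $\frac13W'(\tau)+o(1)$. Since $w_0=W(\tau)-rW'(\tau)+o(r)$, this proves \eqref{e:trans}.
\end{proof}

\subsection{The growth bound}
\begin{proposition}[growth of the gradient]\label{p:growth}
$W'\le9(L-1)W$ almost everywhere.
\end{proposition}
\begin{proof}
Fix $s>0$. We transport an almost steepest direction of $\psi$ from $\eta(s)$ back to $\eta(s-h)$. The flow $F^p$ cannot be reversed, so we contract towards $x$ instead, and show that the resulting loss is $o(h)$.

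{\em Step 1: a variational formula for $W$.} For small $r$ put
$$
P_r(\tau,a):=\frac{\psi(a)-\psi(\eta(\tau))}{r}-\frac{A(a,\eta(\tau))}{r^2}.
$$
If $d(a,\eta(\tau))=O(r)$, then \eqref{e:psi} gives
$$
P_r(\tau,a)=W(\tau)-\tfrac12\bigl|u(\eta(\tau))-r^{-1}\log_{\eta(\tau)}a\bigr|^2+O(r).
$$
In particular $P_r(\tau,a)\le W(\tau)+O(r)$. By \eqref{e:b}, $P_r(\tau,b_r(\tau))=W(\tau)+O(r)$. It follows that
\begin{equation}\label{e:deficit}
\frac{d(a,b_r(\tau))^2}{4r^2}-O(r)\le W(\tau)-P_r(\tau,a)\le\frac{d(a,b_r(\tau))^2}{r^2}+O(r).
\end{equation}
The upper bound holds because $\log_{\eta(\tau)}$ is $1$-Lipschitz. For the lower bound, evaluate $P_r(\tau,\cdot)$ at the midpoint of $a$ and $b_r(\tau)$, and use $P_r(\tau,\cdot)''\le-r^{-2}+(L-1)r^{-1}$.

{\em Step 2: an approximate inverse of the flow.} Let $0<h<\min\{s,1\}$, $T=1-e^{-s}$ and $T'=1-e^{-(s-h)}$, so that $T-T'\le h$. The CAT(0) inequality can be written, for $\sigma,\sigma'>0$, as
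\begin{equation}\label{e:action}
\frac{A(y,z)}{\sigma}+\frac{A(z,y')}{\sigma'}\ge\frac{A(y,y')}{\sigma+\sigma'}+\Bigl(\frac1\sigma+\frac1{\sigma'}\Bigr)A(z,m),
\end{equation}
where $m=m_{\sigma/(\sigma+\sigma')}(y,y')$. Equality holds for $z=m$. Define
$$
\Phi(a):=\frac{A(x,a)}{T}+\frac{A(a,p)}{1-T}-A(x,p)\ge0 .
$$
For $a\in U$ let $a'=m_{T'/T}(x,a)$ and $a''=F^p_ha'=m_{(T-T')/(1-T')}(a',p)$. Using \eqref{e:action} in each line,
\begin{align*}
\Phi(a)+A(x,p)&=\frac{A(x,a')}{T'}+\frac{A(a',a)}{T-T'}+\frac{A(a,p)}{1-T}\\
&\ge\frac{A(x,a')}{T'}+\frac{A(a',p)}{1-T'}+\frac{A(a,a'')}{h}\\
&=\frac{A(x,a')}{T'}+\frac{A(a',a'')}{T-T'}+\frac{A(a'',p)}{1-T}+\frac{A(a,a'')}{h}\\
&\ge\Phi(a'')+A(x,p)+\frac{A(a,a'')}{h}.
\end{align*}
Thus
\begin{equation}\label{e:return}
d(a,a'')^2\le2h\bigl(\Phi(a)-\Phi(a'')\bigr).
\end{equation}

{\em Step 3: choice of test points.} At $\eta(s)$ we have $\Phi=0$, and the vectors $T^{-1}\log x$ and $(1-T)^{-1}\log p$ are opposite. By \eqref{e:taylorA} and Lemma \ref{l:flat}, $\Phi(b_r(s))/r^2$ therefore stays bounded as $r\to0$. So
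$$
\Gamma(\varepsilon):=\liminf_{r\searrow0}\ \inf\bigl\{\Phi(a)/r^2\ \big|\ a\in U,\ d(a,b_r(s))\le\varepsilon r\bigr\}
$$
increases to a finite limit $\Gamma_0$ as $\varepsilon\searrow0$. As for a recovery sequence in $\Gamma$-convergence, a diagonal choice gives $r_n\to0$ and $a_n\in U$ with
$$
d(a_n,b_{r_n}(s))/r_n\to0,\qquad\Phi(a_n)/r_n^2\to\Gamma_0 .
$$
These do not depend on $h$. Put $\varepsilon_h=\sqrt{2h\Gamma_0}+h$. By \eqref{e:return} and $\Phi\ge0$, we have $d(a_n'',b_{r_n}(s))\le\varepsilon_hr_n$ for large $n$. Hence $\liminf_n\Phi(a_n'')/r_n^2\ge\Gamma(\varepsilon_h)$. A second application of \eqref{e:return} gives
\begin{equation}\label{e:small}
\limsup_{n\to\infty}\frac{d(a_n'',b_{r_n}(s))^2}{r_n^2}\le2h\bigl(\Gamma_0-\Gamma(\varepsilon_h)\bigr)=o(h).
\end{equation}

{\em Step 4: transport.} From now on $n$ is large depending on $h$, and $o(\cdot)$ refers to $h\to0$. For $\tau\in[s-h,s]$ put $a_n(\tau)=F^p_{\tau-s+h}a_n'$, so that $a_n(s)=a_n''$. Let
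$$
D_n(\tau)=\frac{\psi(a_n(\tau))-\psi(\eta(\tau))}{r_n},\qquad\delta_n(\tau)=\frac{d(a_n(\tau),\eta(\tau))}{r_n},
$$
and let $\Pi_n(\tau)=D_n(\tau)-\frac12\delta_n(\tau)^2=P_{r_n}(\tau,a_n(\tau))$. The maps $a\mapsto a'$ and $F^p_\tau$ are $1$-Lipschitz, and the first takes $\eta(s)$ to $\eta(s-h)$. Hence $\delta_n$ and $D_n$ are $O(1)$. By Lemma \ref{l:evol},
\begin{equation}\label{e:transport}
D_n'=-D_n-\frac{w(a_n(\tau))-W(\tau)}{r_n},\qquad(\tfrac12\delta_n^2)'=-\Lambda\delta_n^2 .
\end{equation}
Both derivatives are $O(1)$ by Lemma \ref{l:lip}. Together with \eqref{e:b} and \eqref{e:small}, this shows that uniformly on $[s-h,s]$
$$
D_n=2W(s)+o(1),\qquad\delta_n^2=2W(s)+o(1),\qquad W-\Pi_n=o(1).
$$
By \eqref{e:deficit}, $d(a_n(\tau),b_{r_n}(\tau))=o(1)\,r_n$. Since $w$ is Lipschitz, \eqref{e:transport} yields
$$
\Pi_n'(\tau)\le2(L-1)W(s)-\frac{w(b_{r_n}(\tau))-W(\tau)}{r_n}+o(1).
$$
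By \eqref{e:deficit} and \eqref{e:small} we also have $\Pi_n(s)\ge W(s)-o(h)$ and $\Pi_n(s-h)\le W(s-h)+O(r_n)$. Integrate over $[s-h,s]$ and let $n\to\infty$. The difference quotients of $w$ are bounded, so Fatou's lemma and \eqref{e:trans} give
$$
W(s)-W(s-h)\le3(L-1)W(s)h+\tfrac23\bigl(W(s)-W(s-h)\bigr)+o(h).
$$
Hence $W'(s)\le9(L-1)W(s)$ wherever the Lipschitz function $W$ is differentiable.
\end{proof}

\subsection{Proofs of the embedding results}
{\em Proof of Theorem \ref{t:main}.} By Lemma \ref{l:flat} and \eqref{e:log}, only the lower bound remains. Let $\tau_0=\ln\frac54$ and $\Theta=(\frac54)^{9(L-1)/2}|u(x)|$. Proposition \ref{p:growth} also holds with $p$ and $q$ exchanged. Thus $w\le\frac12\Theta^2$ at $F^p_\tau x$ and at $F^q_\tau x$ for $0\le\tau\le\tau_0$.

Apply \eqref{e:system} with $z=x$. On $[0,\tau_0]$ we get $D\le\Theta^2(1-e^{-\tau})$, and then
$$
(e^{2\tau}\delta^2)'\le2e^{2\tau}D\le\Theta^2\bigl((e^\tau-1)^2\bigr)' .
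$$
Therefore $d(m_{1/5}(x,p),m_{1/5}(x,q))=\delta(\tau_0)\le\Theta/5$. These two points are also $F^x_{\ln5}\,p$ and $F^x_{\ln5}\,q$. By Lemma \ref{l:evol}(b) with $y=y'=x$, their distance is at least $5^{-L}d(p,q)$. Hence
$$
d(p,q)\le\bigl(5\cdot(\tfrac54)^{9/2}\bigr)^{L-1}|u(x)|,
$$
and $5\cdot(\frac54)^{9/2}<14$.\qed

\medskip\noindent
{\em Proof of Corollary \ref{c:cat1}.} Let $G$ now be the CAT(1) space. Its Euclidean cone is CAT(0) \cite[Theorem II.3.14]{BH}. With $g_y(r,z)=r\cos d(z,y)$, half the squared distance to $(r_0,y)$ in the cone is $\frac12(r^2+r_0^2)-r_0g_y$. In particular $g_y$ is concave. Fix $y_0\in G$. The set $K=\{r\le1,\ g_{y_0}\ge\cos D\}$ is convex, it contains $\{1\}\times G$, and $r\ge\cos D$ on $K$.

A unit speed geodesic in $K$ is a straight line $(r(t),\theta(t))$ in the flat sector over a unit speed geodesic $z(\theta)$ of $G$. Put $\phi(\theta)=\cos d(z(\theta),y)\ge0$. Then $\phi''\ge-L$, because $\sigma\mapsto\cos\sqrt{2\sigma}$ is convex and $1$-Lipschitz on the relevant range. Along the line,
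$$
g_y''=r\dot\theta^2(\phi''+\phi)\ge-L/r .
$$
So $K$ has $(1+L/\cos D)$-smooth Fr\'echet functions, and Theorem \ref{t:main} applies to it. The metric induced on $\{1\}\times G$ is $2\sin(d/2)\in[d/2,d]$.\qed

\section{Hilbert charts in uniformly convex spaces}
\subsection{Two estimates}
The first lemma is a quantitative form of the linear theorem. Its proof is a known argument (compare \cite{FWZ,BW}).

\begin{lemma}\label{l:linear}
If a normed space carries a $Q$-conditioned function, where geodesics are understood as segments, then it has an inner product norm with $\|v\|\le|v|\le\sqrt Q\,\|v\|$.
\end{lemma}
\begin{proof}
Normalize so that $1\le f''\le Q$. On a finite-dimensional subspace the convex function $f$ has a second order expansion at some point, by Alexandrov's theorem. Its Hessian there is a quadratic form between $\|v\|^2$ and $Q\|v\|^2$. Take the pointwise limit of these forms along an ultrafilter refining the order filter on the finite-dimensional subspaces.
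\end{proof}

For the rest of this section assume the hypotheses of Theorem \ref{t:local}. Put
$$
E_t(y,z,y'):=(1-t)A(y,z)+tA(z,y')-t(1-t)A(y,y').
$$
Then $E_t(y,z,y')\ge\mu A(z,m_t(y,y'))$, and $E_t$ vanishes when $z=m_t(y,y')$. The first inequality below is a version of the Cauchy--Schwarz inequality for CAT(0) spaces \cite{BeN}.

\begin{lemma}[mixed differences]\label{l:mixed}
For all points of $G$ and $t\in[0,1]$,
\begin{gather}
|A(z,y)-A(z',y)-A(z,y')+A(z',y')|\le2L\,d(z,z')\,d(y,y'),\label{e:mixed}\\
d(m_t(z,y),m_t(z,y'))\le2Qt\,d(y,y').\label{e:contract}
\end{gather}
\end{lemma}
\begin{proof}
Let $\alpha,\beta$ be geodesics of lengths $\ell_1,\ell_2$, and put
$$
S(s,t)=L(\ell_1^2s^2+\ell_2^2t^2)-A(\alpha(s),\beta(t)).
$$
If $m$ is the midpoint of $\alpha(s_0)$ and $\beta(t_0)$, then $A(\alpha,\beta)\le2A_m(\alpha)+2A_m(\beta)$, with equality at $(s_0,t_0)$. So $S$ is touched from below by a convex function at every point, and is convex. Moreover $S_{ss}\le2L\ell_1^2$ and $S_{tt}\le2L\ell_2^2$. After mollification, positivity of the Hessian gives $|S_{st}|\le2L\ell_1\ell_2$. Integration proves \eqref{e:mixed}.

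Let $m=m_t(z,y)$ and $m'=m_t(z,y')$. Then
\begin{align*}
\mu\,d(m,m')^2&\le E_t(z,m',y)+E_t(z,m,y')-E_t(z,m,y)-E_t(z,m',y')\\
&\le2Lt\,d(m,m')\,d(y,y')
\end{align*}
by \eqref{e:mixed}, which proves \eqref{e:contract}.
\end{proof}

\subsection{Proof of Theorem \ref{t:local}}
Write $a_r=m_r(x,a)$. For $a\in G$ define a function on $B_R(x)$ by $\ell_a(y):=-dA_y(x)[a]$. Use the norm $\|\ell\|=R^{-1}\sup|\ell|$. Clearly $\ell_{a_r}=r\ell_a$.

Let $a,b\in B_\varepsilon(x)$. The supremum of $|A_y(a)-A_y(b)|$ over $y\in B_R(x)$ is at most $(R+\varepsilon)d(a,b)$. It is at least $(R-\varepsilon)d(a,b)$, as one sees by prolonging $\gamma_{[a,b]}$. By \eqref{e:taylor}, $\|\ell_a-\ell_b\|=d(a,b)+O(\varepsilon^2)$. Hence, for all $a$ and $b$,
\begin{equation}\label{e:tangent}
\|\ell_a-\ell_b\|=\lim_{r\searrow0}d(a_r,b_r)/r\le2Q\,d(a,b).
\end{equation}

{\em Lower bound.} Let $a,b\in B_\rho(x)$ be distinct, and let $t=1-1/(2Q)$. Prolong $\gamma_{[a,x]}$ to a point $e$ with $x=m_t(e,a)$, and put $c=m_t(e,b)$.

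The function $E_t(e,\cdot,a)$ is minimal at $x\in\gi(G)$. So its derivative at $x$ vanishes, and $E_t(e,c,a)\le LA(x,c)$. The function $E_t(e,c,\cdot)$ has minimum $0$ at $b$, and its second derivative is at least $t(\mu-(1-t)L)\ge\mu/4$. So $E_t(e,c,a)\ge\frac\mu4A(a,b)$. Together these give
\begin{equation}\label{e:c}
d(x,c)\ge d(a,b)/(2\sqrt Q).
\end{equation}
The function $E_t(e,\cdot,b)$ is minimal at $c$, so its derivative at $x$ along $\gamma_{[x,c]}$ is at most $-\mu\,d(x,c)^2$. Subtracting the vanishing derivative of $E_t(e,\cdot,a)$, we get
$$
\ell_c(b)-\ell_c(a)\ge\mu\,d(x,c)^2 .
$$
Finally, $E_r(\cdot,a_r,a)$ is minimal at $x$. The vanishing of its derivative says that $\ell_c(a_r)=r\ell_c(a)$, and the same holds for $b$. By \eqref{e:mixed},
$$
r\mu\,d(x,c)^2\le\ell_c(b_r)-\ell_c(a_r)\le2L\,d(x,c)\,d(a_r,b_r).
$$
With \eqref{e:tangent} and \eqref{e:c}, this proves $\|\ell_a-\ell_b\|\ge d(a,b)/(4Q^{3/2})$. So $a\mapsto\ell_a$ has distortion at most $8Q^{5/2}$ on $B_\rho(x)$.

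{\em The image.} Let $V=\{\lambda\ell_a\mid\lambda\ge0,\ a\in G\}$. We have $\|\ell_a\|=d(x,a)$, and geodesics from $x$ can be prolonged to length $\rho$. So the image of $B_\rho(x)$ is $\{v\in V\mid\|v\|\le\rho\}$. This set is complete, hence $V$ is closed. Prolonging geodesics through $x$ shows that $V=-V$. If $c_r$ is the midpoint of $a_r$ and $b_r$, then $r^{-1}\ell_{c_r}\to\frac12(\ell_a+\ell_b)$ in norm by \eqref{e:taylor}. Thus $V$ is a Banach space.

Divide the inequalities
$$
\tfrac\mu4d(a_r,b_r)^2\le A_x(a_r)+A_x(b_r)-2A_x(c_r)\le\tfrac L4d(a_r,b_r)^2
$$
by $r^2$ and let $r\to0$. The result says that $\frac12\|\cdot\|^2$ is $Q$-conditioned on $V$. Lemma \ref{l:linear} renorms $V$ as a Hilbert space at the cost of a factor $\sqrt Q$.\qed

\section{General objectives}
We evaluate a family of objectives to map $G$ into a Banach space. This is a second order version of the evaluation map for affine functions in \cite{HL}.

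\subsection{An almost affine embedding}
Assume the hypotheses of Theorem \ref{t:general}, and rescale so that $B_4(x)\subset\Omega$. Constants $c,C>0$ and those in $O(\cdot)$ depend only on $Q$. For each $z\in B_2(x)$ choose $f_z$ with $1\le f_z''\le Q$ and $\min f_z=f_z(z)=0$. Then $A_z\le f_z\le QA_z$. Define
$$
\iota:B_1(x)\to\ell^\infty(B_2(x)),\qquad\iota(y)=(f_z(y))_z .
$$
A geodesic between $y,y'\in B_1(x)$ can be prolonged by length $1$ at both ends, and the new endpoints lie in $B_2(x)$. There $0\le f_z\le8Q$, so convexity bounds the slope of every $f_z$ between $y$ and $y'$ by $8Q$. If $z$ is one of the new endpoints, that slope is at least $1$. Hence
\begin{equation}\label{e:iota}
d(y,y')\le\|\iota(y)-\iota(y')\|\le8Q\,d(y,y').
\end{equation}
For a geodesic $\gamma$ of speed $\sigma$ in $B_1(x)$, the curve $\iota\circ\gamma$ has an initial velocity $v$, with $\sigma\le\|v\|$, and
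\begin{equation}\label{e:accel}
\|\iota(\gamma(t))-\iota(\gamma(0))-tv\|\le\tfrac Q2\sigma^2t^2 .
\end{equation}
For $y\in B_{1/8}(x)$, let $V_y$ be the closure of the set of initial velocities of geodesics, of any speed, that start at $y$.

\begin{lemma}[tangent spaces]\label{l:gap}
Each $V_y$ is a linear subspace, and $\dist(v,V_y)\le C\,d(y,y')\|v\|$ for all $v\in V_{y'}$.
\end{lemma}
\begin{proof}
The cone $V_y$ is symmetric because $y\in\gi(G)$. By \eqref{e:accel}, $\iota(a)-\iota(y)$ is within $O(d(a,y)^2)$ of $V_y$ for $a\in B_{1/2}(x)$. If $\gamma_1,\gamma_2$ have initial velocities $v_1,v_2$ at $y$, apply this to the midpoint of $\gamma_1(r)$ and $\gamma_2(r)$. Letting $r\to0$ gives $v_1+v_2\in V_y$.

Let $\gamma$ start at $y'$ with velocity $v$, where $\|v\|=1$, and put $\delta=d(y,y')$. Then $\delta v=\iota(\gamma(\delta))-\iota(y')+O(\delta^2)$. Both $\iota(\gamma(\delta))-\iota(y)$ and $\iota(y')-\iota(y)$ are within $O(\delta^2)$ of $V_y$. Divide by $\delta$.
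\end{proof}

\subsection{Proofs of the manifold and rigidity results}
We use Toru\'nczyk's criterion \cite{Tor}. Let $N$ be a separable, completely metrizable absolute neighborhood retract, and let $I^\infty$ be the Hilbert cube. Suppose that for every continuous $\varepsilon:N\to(0,\infty)$ and every sequence of continuous maps $h_n:I^\infty\to N$, there are continuous maps $h_n':I^\infty\to N$ with $d(h_n',h_n)\le\varepsilon\circ h_n$ whose images form a discrete family in $N$. Then $N$ is an $\ell^2$-manifold. The inductive verification below follows the pattern of \cite{DT}.

\medskip\noindent
{\em Proof of Theorem \ref{t:general}. Case 1: $\dim V_x<\infty$.} Let $\pi$ be a bounded linear projection onto $V_x$, and put $\varphi=\pi\circ\iota$. For $y,y'\in B_\varepsilon(x)$, the vector $\iota(y)-\iota(y')$ is within $C\varepsilon\,d(y,y')$ of $V_x$, by \eqref{e:accel} and Lemma \ref{l:gap}. So $\varphi$ is bi-Lipschitz near $x$ by \eqref{e:iota}.

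Let $y$ be near $x$, let $\xi\in V_x$ be near $\varphi(y)$, and put $e=\xi-\varphi(y)$. By Lemma \ref{l:gap} there is a geodesic from $y$ whose velocity is within $C\varepsilon\|e\|$ of $e$. At time $1$ it reaches a point $y'$ with $d(y,y')\le2\|e\|$ and $\|\xi-\varphi(y')\|\le\frac12\|e\|$. Iteration and completeness give a preimage of $\xi$ within $4\|e\|$ of $y$. So $\varphi$ is open near $x$.

To identify the smooth functions we argue as in \cite[Lemma 3.1]{KL}. By \eqref{e:accel}, the geodesic midpoint of $y,y'$ and their midpoint in the chart differ by at most a constant times $d(y,y')^2$. Functions in either class of (i) are locally Lipschitz; for the first class this follows from local boundedness and the prolongation of geodesics. A locally Lipschitz function belongs to either class exactly when its second differences, formed with the corresponding midpoints, are locally bounded by a constant times $d(y,y')^2$. So the two classes coincide.

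{\em Case 2: $\dim V_x=\infty$.} Let $N$ be a small open ball about $x$. Given finitely many $y_i\in N$ and convex weights $\lambda_i$, call the minimizer of $\sum_i\lambda_if_{y_i}$ their barycenter. It exists by completeness and strong convexity, and it is continuous in the weights. If all $y_i$ lie in $B_\varepsilon(y)$, the barycenter lies in $B_{(1+\sqrt Q)\varepsilon}(y)$, because $A_z\le f_z\le QA_z$. Dugundji's extension formula \cite{Dug}, with barycenters in place of convex combinations, therefore shows that $N$ is an absolute neighborhood retract.

Choose inductively unit vectors $v_j\in V_x$ and points $z_j\in B_2(x)$ such that $v_j(z_i)=0$ for $i<j$ and $|v_j(z_j)|\ge\frac12$. By separability we may pass to a subsequence along which $f_{z_j}$ converges pointwise on $B_1(x)$. Put $g_j=f_{z_{j+1}}-f_{z_j}$. Then $|g_j''|\le Q$. On $B_1(x)$ the $g_j$ are $16Q$-Lipschitz and tend to $0$ uniformly on compact sets. Apply Lemma \ref{l:gap} to $\pm v_{j+1}$. If $N$ is small, then from each of its points there is a unit speed geodesic along which $g_j$ has initial slope at least $\frac18$.

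Let $f=\sum_i\lambda_if_{y_i}$ have its minimizer $b$ in $N$, and let $0<\varepsilon\le1/(2Q)$. Then $\frac12\le(f-\varepsilon g_j)''\le2Q$, and $df(b)=0$. So $f-\varepsilon g_j$ has a minimizer $b'$, with $d(b,b')\le C\varepsilon$. Moving from $b$ by the length $\varepsilon/(16Q)$ along the geodesic just found lowers $f-\varepsilon g_j$ by at least $c\varepsilon^2$. Since $f(b')\ge f(b)$,
\begin{equation}\label{e:push}
g_j(b')-g_j(b)\ge c\varepsilon .
\end{equation}

Now let $h_n$ and $\varepsilon(\cdot)$ be given. We may decrease $\varepsilon$, so it suffices to achieve $d(h_n',h_n)\le C\varepsilon\circ h_n$, assuming that $\varepsilon\le1/(2Q)$ and $B_{C\varepsilon(y)}(y)\subset N$. Suppose that $h_1',\dots,h_{n-1}'$ are constructed, and let $K'$ be the union of their images. Put $K=h_n(I^\infty)$. Choose $j$ so that $|g_j|\le\frac c8\min_K\varepsilon$ on $K\cup K'$.

Take a finite partition of unity $\lambda_i$ on $K$, with points $y_i$ in the supports. For $y\in K$ apply the preceding paragraph to $\sum_i\lambda_i(y)f_{y_i}$ and $\varepsilon(y)$. The resulting $b(y)$ and $b'(y)$ are continuous in $y$, and $b(y)\to y$ uniformly as the supports shrink. For small supports, put $h_n'=b'\circ h_n$. Then \eqref{e:push} and the Lipschitz bound for $g_j$ give, with new constants,
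$$
d(h_n',h_n)\le C\varepsilon\circ h_n,\qquad\dist(h_n',K')\ge c\,\varepsilon\circ h_n .
$$
The images of the $h_n'$ are compact and disjoint. If they were not discrete, there would be points $h_{n_k}'(\omega_k)\to y\in N$ with $n_k$ strictly increasing. The second inequality forces $\varepsilon(h_{n_k}(\omega_k))\to0$. The first then gives $h_{n_k}(\omega_k)\to y$, which contradicts $\varepsilon(y)>0$. So $N$ is an $\ell^2$-manifold, and (ii) holds after shrinking $N$.\qed

\medskip\noindent
{\em Proof of Theorem \ref{t:global}.} If (ii) holds, the squared Hilbert distance to any given point is $Q$-conditioned, which gives (i).

Assume (i), with distance bound $D$, and fix $o\in G$. Every geodesic extends to a unit speed line $\gamma$. Choose $f_n$ with $1\le f_n''\le Q$ and with minimum $0$ at a point $z_n$ within $D$ of $\gamma(n)$. Then $A_{z_n}\le f_n\le QA_{z_n}$. For any unit speed line $\sigma$, convexity gives
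$$
(f_n\circ\sigma)'(0)\le\frac{f_n(\sigma(n))-f_n(\sigma(0))}{n}.
$$
The right side is at most $(2Q+o(1))n$, uniformly for $\sigma(0)$ in a bounded set. For $\sigma=\gamma$ it is at most $(-\frac12+o(1))n$. Hence a pointwise ultralimit of $(f_n-f_n(o))/n$ is affine along geodesics, is $2Q$-Lipschitz, and has slope at most $-\frac12$ along $\gamma$.

Evaluating all such functions embeds $G$ bi-Lipschitzly into an $\ell^\infty$ space, and takes geodesics to affinely parametrized segments. The image $V$ is closed, contains $0$, and contains the line through any two of its points. So it is a closed linear subspace. Transport $d$ to $V$. For $t>0$,
$$
t\,|d(y,y+v)-d(0,v)|=|d(y,y+tv)-d(0,tv)|\le C\|y\|_\infty .
$$
Letting $t\to\infty$ shows that $d$ is translation invariant. It is also homogeneous, so it comes from a norm. Lemma \ref{l:linear} gives (ii).\qed

\section{Examples}
\subsection{Fr\'echet means}
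It is pointed out in \cite[Section 5.1]{LPY} that finding a steepest descent direction for a Fr\'echet function can be as hard as minimizing it. In a CAT(0) space with smooth Fr\'echet functions, this subproblem is linear. By Lemma \ref{l:flat} and \eqref{e:taylorA}, the steepest descent vector of $\sum_j\lambda_jA_{y_j}$ in $T_x$ is the Hilbert space average $\sum_j\lambda_j\log_xy_j$. By Theorem \ref{t:main}, the linearized data $\log_xy_j$ retain all pairwise distances up to the factor $14^{L-1}$, wherever the iterate $x$ lies.

\begin{example}[exponential dependence on $L$]\label{x:hyp}
Let $G$ be a closed disc of diameter $D$ in the hyperbolic plane. It has $L$-smooth Fr\'echet functions with $L=D\coth D$. For a boundary point $x$, the map $\log_x$ preserves radial distances. Near the opposite boundary point it contracts transversal distances by a factor tending to $D/\sinh D$. Its distortion is therefore at least $(1-o(1))e^L/(2L)$ as $D\to\infty$.
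\end{example}

\begin{example}[no lower curvature bound]
Let $G$ be the $\ell^2$-product of closed discs of radius $2^{-j}$ and curvature $-4^j$, for $j\ge1$. Each factor has $L$-smooth Fr\'echet functions with $L=2\coth2$, and the inequalities add over the factors. So Theorem \ref{t:main} applies to $G$. This space is compact and infinite-dimensional, and no open subset of it has a lower curvature bound.
\end{example}

\subsection{Well-conditioned functions in singular spaces}
\begin{example}[one objective is not enough]
On any CAT(0) Euclidean cone with vertex $o$, the function $A_o$ is $1$-conditioned. This includes the tripod and phylogenetic tree space. So a single well-conditioned problem does not force a manifold structure. What Theorem \ref{t:general} excludes is that the solutions of $Q$-conditioned problems fill a neighborhood of a non-manifold point.
\end{example}

\begin{example}[spaces with many isometries]
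Let $G$ be as in Theorem \ref{t:global}, and suppose that it lies within bounded distance of an orbit of its isometry group. Then one $Q$-conditioned function gives condition (i), by composition with isometries. Unless $G$ is a Banach space isomorphic to a Hilbert space, it therefore carries no globally smooth and strongly convex function. This applies to thick Euclidean buildings and to universal covers of closed nonflat manifolds of nonpositive curvature. It also recovers the case of $\mathrm{SL}(n)/\mathrm{SO}(n)$ from \cite[Proposition 28]{CB}, which extends a result of Hamilton and Moitra.
\end{example}

\end{document}
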